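\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Sym}{\operatorname{Sym}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\what}{\widehat}
\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\ok}{^{\otimes k}}

\begin{document}
\title{Optimal denoising of spiked tensors for operator norm loss}
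\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact high-dimensional minimax risk, in operator norm, for denoising a symmetric rank one tensor of fixed order $k\ge3$ in Gaussian noise. For every $k\ge4$ the risk is one half of the operator norm of the noise; for $k=3$ it is a slightly smaller explicit constant. No low-rank estimator attains it. The least favorable signals lie at the detection threshold, and over low-rank signals with a given norm bound below the threshold, a scalar multiple of the data is asymptotically minimax among all estimators. Assuming that detection in tensor PCA is computationally hard, the same is true among polynomial-time estimators for every fixed norm bound. Under that assumption, no polynomial-time estimator has smaller limiting worst-case risk over rank one tensors than the raw data.
\end{abstract}

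\section{Introduction}

Low-rank denoising asks for an estimate of a low-rank array $\X$ from an observation $\Y=\X+\G$, where $\G$ is Gaussian noise. For matrices, the standard method keeps the leading singular vectors of $\Y$ and adjusts the singular values. Gavish and Donoho \cite{gavish} showed how to tune the adjustment to the loss function, and Leeb \cite{leeb} found the best adjustment for the loss $\|\what\X-\X\|_\op$ at every aspect ratio. These results optimize over a family of low-rank estimators, and their proofs depend on the singular value decomposition.

Tensors of order $k\ge3$ have no such decomposition, but the spiked tensor model of Montanari and Richard \cite{montanari} is well understood in other respects. The operator norm of the noise \cite{auffinger}, the mutual information and mean squared error \cite{lesieur}, and the detection threshold and the accuracy of maximum likelihood \cite{perry}, \cite{jagannath} have all been analyzed. Minimax rates for Frobenius loss appear in \cite{zhang}, and the sharp minimax constant for the direction of a very strong spike appears in \cite{azais}. To our knowledge, the smallest achievable operator norm loss has not been determined. It does not follow from the results above. Below the detection threshold no estimator improves on $\what\X=0$ in limiting Frobenius risk, whereas we will see that the operator norm risk can be reduced by a factor that approaches two for large $k$.

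In this paper, we find the minimax operator norm risk over symmetric rank one tensors, where the minimum is over all estimators. An optimal estimator has two branches. When a spike is visible, it uses the tensor version of the square-matrix shrinker of \cite{gavish}, \cite{leeb}. Otherwise it returns a multiple of the whole observation, which is $\Y/2$ for every $k\ge4$. The main work is the lower bound, which shows that below the threshold no nonlinear estimator improves on linear shrinkage. Its proof turns any such improvement into a test for the presence of a spike. The reduction can be made efficient, so it also gives the exact minimax risk among polynomial-time estimators, conditionally on the hardness of tensor PCA. For $k\ge4$ that risk is twice the unrestricted one.

Section \ref{sec-prelim} sets up the model and collects the known results that we use. Section \ref{sec-shrinkage} gives the minimax risk and an optimal estimator, and compares it with low-rank shrinkage. Section \ref{sec-linear} treats the optimality of linear shrinkage. The proofs are in Section \ref{sec-proofs}, and Section \ref{sec-conclusion} concludes.

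\section{Preliminaries}
\label{sec-prelim}

\subsection{Model and estimation problem}

The order $k\ge3$ is fixed and $n\to\infty$. Let $\cS$ be the space of symmetric tensors in $(\R^n)\ok$, with the entrywise inner product and the associated norm $\|\cdot\|_\Fr$. For $\A\in\cS$ and $x\in\R^n$, put
\begin{align}
\A(x)=\la\A,x\ok\ra,\qquad \|\A\|_\op=\max_{\|x\|=1}|\A(x)|.
\end{align}
The operator norm is also called the injective or spectral norm. By a theorem of Banach, it equals the norm of $\A$ as a multilinear form. Its dual is the nuclear norm $\|\cdot\|_*$ (see \cite{friedland}).

By the \emph{rank} of $\A$ we mean the multilinear rank, that is, the least dimension of a subspace $V$ with $\A\in V\ok$. The tensors of rank at most one are $\pm tu\ok$, with $t\ge0$ and $\|u\|=1$. Each fiber of $\A$ has Euclidean norm at most $\|\A\|_\op$, so
\begin{align}
\label{eq-fibers}
\|\A\|_\Fr\le(\rank\A)^{(k-1)/2}\|\A\|_\op,\qquad \|\A\|_*\le n^{(k-1)/2}\|\A\|_\Fr.
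\end{align}

We observe $\Y=\X+\G$, where the coordinates of $\G$ in an orthonormal basis of $\cS$ are iid $N(0,1/n)$. Equivalently, $\G$ is the symmetrization of an array with iid $N(0,1/n)$ entries. We write
\begin{align}
\nu=\E\|\G\|_\Fr^2=\frac1n\binom{n+k-1}{k}\sim\frac{n^{k-1}}{k!}.
\end{align}
An estimator is any measurable, possibly randomized, function $\what\X$ of $\Y$ with values in $\cS$. Its risk at $\X$ is $\E\|\what\X-\X\|_\op$.

The symbols $\P_t$ and $\E_t$ refer to the model in which $\X=tu\ok$, with $u$ uniform on the unit sphere and independent of $\G$. The symbol $\E_u$ denotes an average over uniform $u$ with $\Y$ held fixed.

\subsection{Asymptotics of the spiked tensor model}

The function
\begin{align}
\label{eq-h}
h(q)=\frac{(1-q)(-\log(1-q)-q)}{q^2}=\frac12-\sum_{i\ge1}\frac{q^i}{(i+1)(i+2)}
\end{align}
decreases from $1/2$ to $0$ on $(0,1)$. Define $q_c$ by $h(q_c)=1/k$, and set
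\begin{align}
\tau(q)=\frac1{\sqrt{kq^{k-2}(1-q)}},\qquad t_c=\tau(q_c).
\end{align}
Differentiation shows that $t_c^2=\min_{0<q<1}(-\log(1-q)-q)/q^k$. We call $t_c$ the \emph{detection threshold}.

We will need some bounds on $q_c$ and on $y=k(1-q_c)$. The number $q_c$ increases with $k$. Since $1/y=\sum_{i\ge0}q_c^i/(i+2)$, the number $y$ decreases with $k$. From $h(0.64)>1/3>h(0.65)$ and $h(0.8)>1/4$ we obtain
\begin{align}
\label{eq-numbers}
0.64<q_c<0.65\quad(k=3),\qquad\qquad y<0.8<q_c\quad(k\ge4).
\end{align}
In particular $(k-1)(1-q_c)<1$, so that $\tau$ is increasing on $[q_c,1)$. Also $q_c^{k/2}>1/2$, where for $k\ge4$ we use $q_c^{k/2}\ge1-y/2$.

For $t\ge t_c$, let $q(t)\in[q_c,1)$ solve $\tau(q)=t$. Define
\begin{align}
\label{eq-sigma}
\sigma_0=\frac{q_c+y}{\sqrt y},\qquad
\sigma(t)=\begin{cases}
\sigma_0,&\text{if }0\le t\le t_c,\\
t\,q(t)^{k/2}+\sqrt{k(1-q(t))},&\text{if }t>t_c.
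\end{cases}
\end{align}
The function $\sigma$ is continuous, it has derivative $q(t)^{k/2}\in(1/2,1)$ for $t>t_c$, and $\sigma(t)-t\to0$ as $t\to\infty$.

\begin{prop}
\label{prop-known}
\begin{enumerate}
\item[(a)] For $t\ge0$ and unit vectors $u$, $\|\G+tu\ok\|_\op\to\sigma(t)$ in probability and in every moment.
\item[(b)] For $t<t_c$, the Kullback--Leibler divergence of the law of $\Y$ under $\P_t$ from its law under $\P_0$ is $o(n)$.
\end{enumerate}
\end{prop}

Part (a) is due to Jagannath, Lopatto and Miolane \cite{jagannath}, who state it for $\max_{\|x\|=1}\Y(x)$. For odd $k$ this is the operator norm, and for even $k$ we have $-\Y(x)\le-\G(x)$, so the absolute value does not change the limit. Convergence of moments follows from Gaussian concentration. Part (b) is a consequence of \cite[Theorem 1]{lesieur}, as we explain in Section \ref{proof-known}.

\subsection{The computational hypothesis}

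Detection in this model, known as tensor PCA, is conjectured to be computationally hard when $t=n^\delta$ for any $\delta<(k-2)/4$; see \cite{hopkins}, \cite{kunisky}, \cite{brennan} for evidence. We use only the following weak form of the conjecture. Algorithms may use real arithmetic and draw Gaussian random variables.

\medskip
\noindent\textbf{Hypothesis (H).} \emph{There is a $\delta>0$ such that no randomized polynomial-time test of $\P_0$ against $\P_{n^\delta}$, based on $\Y$, has both error probabilities tending to zero along a subsequence of $n$.}
\medskip

\noindent Results that do not mention (H) are unconditional.

\section{Optimal shrinkage}
\label{sec-shrinkage}

\subsection{The minimax risk}

We first consider the linear estimator $a\Y$, with $0<a\le1$. By Proposition \ref{prop-known}, its loss at $tu\ok$ converges to $a\,\sigma((1-a)t/a)$. For $t>0$, let
\begin{align}
\label{eq-L}
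\L(t)=\min_{0<a\le1}a\,\sigma\!\left(\frac{(1-a)t}a\right),
\end{align}
and let $a^*(t)$ be the minimizer. Both are explicit. Let $p=p(t)\in(0,1)$ be the root of $t^2p^k=k(1-p)$. We check in Section \ref{proof-upper} that
\begin{align}
\label{eq-explicit}
\big(a^*(t),\,\L(t)\big)=
\begin{cases}
\left(\dfrac{t^2p^{k-1}}{1+t^2p^{k-1}},\ \sqrt{k(1-p)}\right),&\text{if }p>q_c,\\[3ex]
\left(\dfrac t{t+t_c},\ \dfrac{t\,\sigma_0}{t+t_c}\right),&\text{if }p\le q_c.
\end{cases}
\end{align}

Now let $\hat\sigma=\|\Y\|_\op$. Choose a unit vector $\hat u$ and a sign $\hat\omega$ with $\hat\omega\Y(\hat u)=\hat\sigma$. For $\eta>0$, define
\begin{align}
\label{eq-estimator}
\what\X^\eta=\begin{cases}
\hat\omega\,\sigma^{-1}(\hat\sigma)\,\hat u\ok,&\text{if }\hat\sigma>\sigma_0+\eta,\\
a^*(t_c)\,\Y,&\text{otherwise.}
\end{cases}
\end{align}
This estimator uses no knowledge of the signal strength. Our main result is the following.

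\begin{thm}
\label{thm-minimax}
For every $k\ge3$,
\begin{align}
\lim_{n\to\infty}\ \inf_{\what\X}\ \sup_{\rank\X\le1}\E\|\what\X-\X\|_\op
=\L(t_c)=\begin{cases}
\sqrt{3(1-p(t_c))},&\text{if }k=3,\\
\sigma_0/2,&\text{if }k\ge4,
\end{cases}
\end{align}
where the infimum is over all estimators. For each $\eta>0$, the worst-case risk of $\what\X^\eta$ over this class is at most $\L(t_c)+2\eta+o(1)$. When $k\ge4$, $a^*(t_c)=1/2$.
\end{thm}

The proof is in Section \ref{proof-minimax}. Letting $\eta\to0$ sufficiently slowly gives an asymptotically minimax estimator.

\begin{rmk}
The first branch of \eqref{eq-estimator} maps the observed norm back to the norm of the signal. For square matrices, this is the rule proposed in \cite{gavish}, which agrees with the optimal rule of \cite{leeb}. Computing $\hat\sigma$ and $\hat u$ is believed to be intractable; see Theorem \ref{thm-efficient}.
\end{rmk}

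\subsection{Comparison with low-rank shrinkage}

The estimators of \cite{gavish} and \cite{leeb} have low rank. For tensors, this restriction alone rules out minimaxity.

\begin{prop}
\label{prop-compare}
Let $1\le r=o(n)$. Among estimators whose values have rank at most $r$, the minimax risk over tensors of rank at most one converges to $t_c$. The ratio $\L(t_c)/t_c$ is less than $1$ for every $k\ge3$, and tends to $1/2$ as $k\to\infty$.
\end{prop}

Table \ref{tab} gives numerical values.

\begin{table}[h]
\centering
\begin{tabular}{c|ccc}
$k$ & all estimators: $\L(t_c)$ & low-rank estimators: $t_c$ & polynomial time, under (H): $\sigma_0$\\ \hline
3 & 0.822 & 1.207 & 1.657\\
4 & 0.897 & 1.406 & 1.794\\
5 & 0.944 & 1.532 & 1.888
\end{tabular}
\caption{Limiting minimax risks over rank one tensors. The last column is from Theorem \ref{thm-efficient}.}
\label{tab}
\end{table}

\section{Optimality of the best linear estimator}
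\label{sec-linear}

Let $\cX(t,r)=\{\X\in\cS:\|\X\|_\op\le t,\ \rank\X\le r\}$. The lower bound in Theorem \ref{thm-minimax} is the endpoint of the next result.

\begin{thm}
\label{thm-linear}
Let $0<t\le t_c$ and $1\le r=o(n)$. Then
\begin{align}
\lim_{n\to\infty}\ \inf_{\what\X}\ \sup_{\X\in\cX(t,r)}\E\|\what\X-\X\|_\op=\L(t),
\end{align}
and the limit is attained by $\what\X=a^*(t)\Y$.
\end{thm}

For efficient estimators the restriction on $t$ disappears.

\begin{thm}
\label{thm-efficient}
Assume (H). Let $t>0$ be fixed and $1\le r=o(n)$. Every randomized polynomial-time estimator satisfies
\begin{align}
\liminf_{n\to\infty}\sup_{\X\in\cX(t,r)}\E\|\what\X-\X\|_\op\ge\L(t),\qquad
\liminf_{n\to\infty}\sup_{\rank\X\le1}\E\|\what\X-\X\|_\op\ge\sigma_0.
\end{align}
The first bound is attained by $a^*(t)\Y$, and the second by $\Y$.
\end{thm}

Both theorems are proven in Section \ref{proof-linear}. To bound an operator norm from below, we evaluate the error at a vector built from $u$ and $\Y$. The key fact is that, at such vectors, an arbitrary estimator acts on average like a multiple of $\Y$.

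To state this, define \emph{tree monomials} recursively. The vector $u$ is a tree monomial, and the vector obtained by contracting $\Y$ with any $k-1$ tree monomials is a tree monomial. A \emph{tree polynomial} $x=x(u,\Y)\in\R^n$ is a finite linear combination of tree monomials whose terms and coefficients do not depend on $n$.

Fix $t>0$. We call a sequence of measurable functions $\T$ of $\Y$, with values in $\cS$, \emph{regular} if $\T$ is odd in $\Y$ and, for a constant $C$,
\begin{align}
\|\T\|_\Fr\le Cn^{(k-1)/2}\ \text{ everywhere},\qquad \E_t\|\T\|_\op\le C.
\end{align}
A function of $\Y$ that is subject to a pointwise bound is \emph{efficient} if a randomized polynomial-time algorithm, given $\Y$, returns an unbiased estimate of its value obeying the same bound.

\begin{prop}
\label{prop-linearize}
Let $\T$ be regular. Suppose either that $t<t_c$, or that $\T$ is efficient and (H) holds. Then for every tree polynomial $x$,
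\begin{align}
\E_t[\T(x)]=a(\T)\,\E_t[\Y(x)]+o(1),\qquad\text{where}\quad a(\T)=\frac{\E_t\la\T,\Y\ra}\nu=O(1).
\end{align}
The same statement holds along any subsequence of $n$.
\end{prop}

Here $\T(x)=\la\T,x\ok\ra$, and the coefficient $a(\T)$ does not depend on $x$.

\begin{rmk}
The proof has two parts. A diagram count shows that the Hermite components of $\T$ of each fixed degree $d\ge2$ contribute nothing; this uses $k\ge3$. A reduction shows that a contribution from high degrees would yield a test for the spike. The idea of using a noise operator to amplify an advantage over low-degree polynomials is due to Nagda and Raghavendra \cite{nagda}, who developed it for planted clique. We apply it to an estimation problem. We also take the degree proportional to $n$, which is what lets us reach the sharp threshold $t_c$ using only Proposition \ref{prop-known}(b).
\end{rmk}

\section{Proofs}
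\label{sec-proofs}

We first prove the theorems assuming Proposition \ref{prop-linearize}, which is proven in Section \ref{proof-linearize}. An event is \emph{negligible} if its probability is $O(n^{-C})$ for every $C$. Such an event contributes $o(1)$ to the mean of any variable with polynomially bounded second moment.

\subsection{Proof of Theorems \ref{thm-linear} and \ref{thm-efficient}}
\label{proof-linear}

\subsubsection{The risk of linear shrinkage}
\label{proof-upper}

With $\lambda=(1-a)t/a$, the objective in \eqref{eq-L} is $t\sigma(\lambda)/(t+\lambda)$. It decreases on $[0,t_c]$. For $\lambda>t_c$, its derivative has the sign of
\begin{align}
(t+\lambda)\sigma'(\lambda)-\sigma(\lambda)=t\,q(\lambda)^{k/2}-\sqrt{k(1-q(\lambda))},
\end{align}
which is the sign of $q(\lambda)-p$. So the minimizer is $\lambda=t_c$ if $p\le q_c$, and $\lambda=\tau(p)=1/(tp^{k-1})$ otherwise. This gives \eqref{eq-explicit}. The objective equals $\sigma_0$ at $\lambda=0$ and tends to $t$ as $\lambda\to\infty$, so $\L(t)<\min\{t,\sigma_0\}$. By \eqref{eq-explicit}, $\L$ is continuous and $\L(t)\to\sigma_0$ as $t\to\infty$.

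Next let $\A\in\cX(\lambda,r)$, say $\A\in V\ok$ with $\dim V=r$. For a unit vector $x$, choose a unit vector $v\in V$ such that $\la v,x\ra$ is the length of the projection of $x$ onto $V$. Then $|\A(x)|\le\lambda\la v,x\ra^k$. Hence, if $\mathcal N$ is an $\epsilon$-net of the unit sphere of $V$,
\begin{align}
\|\G+\A\|_\op\le\max_{\pm}\,\max_{v\in\mathcal N}\|\pm\G+\lambda v\ok\|_\op+k\lambda\epsilon.
\end{align}
We may take $|\mathcal N|\le(3/\epsilon)^r=\exp(o(n))$. The variables in the maximum have a common mean $\sigma(\lambda)+o(1)$ and are sub-Gaussian with variance proxy $1/n$. Since $\epsilon$ is arbitrary, $\E\|\G+\A\|_\op\le\sigma(\lambda)+o(1)$ uniformly in $\A$. Taking $\A=-(1-a)\X/a$ with $a=a^*(t)$ proves the upper bounds in both theorems.

\subsubsection{Test vectors}

\begin{lem}
\label{lem-probe}
Let $t>0$, $q\in[q_c,1]$, $\omega\in\{\pm1\}$ and $\epsilon>0$. There are a tree polynomial $x$ and a number $\mu$, with $|\mu-\omega\sqrt{k(1-q)}|\le\epsilon$, such that
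\begin{align}
\E_t[\X(x)]\to tq^{k/2},\qquad \E_t[\G(x)]\to\mu.
\end{align}
Furthermore, for every random tensor $\A$ with $\|\A\|_\op\le n^{O(1)}$, which may depend on $u$ and $\Y$,
\begin{align}
\label{eq-probe}
|\E_t[\A(x)]|\le(1+o(1))\,\E_t\|\A\|_\op+o(1).
\end{align}
\end{lem}

\begin{proof}
We use the usual message passing iteration for a spin glass in an external field (compare \cite{sellke}). Put $b=\omega\sqrt{(1-q)/k}$, $\chi_0=0$, $\chi_1=\sqrt q$, and $\chi_{i+1}=q+(1-q)\chi_i^{k-1}$ for $i\ge1$. Starting from $x^{-1}=0$ and $x^0=u$, let
\begin{align}
\label{eq-amp}
z^{i+1}=\nabla\G(x^i)-bk(k-1)\chi_i^{k-2}x^{i-1},\qquad x^{i+1}=\sqrt q\,u+bz^{i+1}.
\end{align}
By rotational invariance we may take $u=(1,\dots,1)/\sqrt n$. After scaling by $\sqrt n$, this is the iteration of \cite[Section 3.1]{alaoui} with mixture $\xi(s)=s^k$ and linear update functions. State evolution \cite[Proposition 3.1]{alaoui} says that the inner products of the iterates converge in probability, with
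\begin{align}
\lim\la u,z^{i+1}\ra=0,\qquad \lim\la z^{i+1},z^{j+1}\ra=k\lim\la x^i,x^j\ra^{k-1}\qquad(i,j\ge0).
\end{align}
Thus, for $i\ge1$, we have $\|x^i\|\to1$, $\la u,x^i\ra\to\sqrt q$ and $\la x^i,x^{i-1}\ra\to\chi_i$. By Euler's identity,
\begin{align}
\G(x^i)=\frac1k\la x^i,\nabla\G(x^i)\ra\to b\chi_i^{k-1}+b(k-1)\chi_i^{k-1}=\omega\sqrt{k(1-q)}\,\chi_i^{k-1}.
\end{align}
Since $1-\chi_{i+1}\le(k-1)(1-q_c)(1-\chi_i)$ for $i\ge1$, we have $\chi_i\to1$. Fix $i$ so large that the last limit, which we call $\mu$, has the required accuracy.

We have $\nabla\G(x)=\nabla\Y(x)-kt\la u,x\ra^{k-1}u$. Substitute this into \eqref{eq-amp}, and replace each $\la u,x^j\ra$ by its limit. The new iterates are tree polynomials. By induction, and because $\|\G\|_\op$ is bounded in probability, their distance from the old iterates tends to $0$ in probability. Let $x$ be the new $i$th iterate.

Both $\|x\|$ and the norm of the derivative of $x$ with respect to $\G$ are bounded by a fixed polynomial in $\|\G\|_\op$. The first bound gives convergence of the expectations. The second, with the Gaussian Poincar\'e inequality, gives $\operatorname{Var}\|x\|^2=O(1/n)$. As $\|x\|^2$ is a polynomial of bounded degree in $\G$, hypercontractivity shows that $\|x\|^2-\E\|x\|^2$ is $O(n^{-1/2})$ in every $L^m$. So $\{\|x\|^k>1+\epsilon'\}$ is negligible for every $\epsilon'>0$, and \eqref{eq-probe} follows from $|\A(x)|\le\|\A\|_\op\|x\|^k$.
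\end{proof}

The next lemma will show that an estimator which retains a fraction $a$ of the noise must pay $a\sigma_0$ in operator norm.

\begin{lem}
\label{lem-nuclear}
For every $\epsilon>0$, the event $\{\|\G\|_*>(1+\epsilon)\nu/\sigma_0\}$ is negligible.
\end{lem}

\begin{proof}
Fix $0<t<t_c$. Let $\T$ be the gradient of the nuclear norm at $\Y$, and let $\T=0$ on the null set where the gradient does not exist. Then $\T$ is odd and $\|\T\|_\op\le1$, so $\T$ is regular by \eqref{eq-fibers}. Almost surely $\la\T,\Y\ra=\|\Y\|_*$, so $a(\T)=\E\|\G\|_*/\nu+o(1)$.

Take $x$ from Lemma \ref{lem-probe}, with $q=q_c$ and $\omega=1$. Proposition \ref{prop-linearize} and \eqref{eq-probe} give
\begin{align}
\big(tq_c^{k/2}+\mu\big)\limsup_{n\to\infty}\frac{\E\|\G\|_*}\nu\le1.
\end{align}
As $\mu\to\sqrt y$ and $t\uparrow t_c$, the first factor tends to $\sigma_0$. By \eqref{eq-fibers} and Gaussian concentration, $\|\G\|_*$ is sub-Gaussian with variance proxy $n^{k-2}=O(\nu^2/n^k)$. The lemma follows.
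\end{proof}

\subsubsection{The lower bound}
\label{proof-lower}

Suppose that, along a subsequence, $\what\X$ has risk at most $R<\infty$ at every tensor $\pm tu\ok$. Assume either that $t<t_c$, or that $\what\X$ runs in polynomial time and (H) holds. We show that $R\ge\L(t)$.

We modify $\what\X$ in three steps. First, replace it by $0$ whenever $\|\what\X\|_\Fr>2tn^{(k-1)/2}$; in that case the loss was greater than $t$, by \eqref{eq-fibers}. Second, replace it by its odd part as a function of $\Y$. Third, average over its internal randomness. By convexity and the symmetry of the class, the resulting function $\T$ still has risk at most $R$ at every $\pm tu\ok$. So $\T$ is regular, and it is efficient if $\what\X$ runs in polynomial time. Pass to a further subsequence on which $a(\T)\to a$.

Let $q\in[q_c,1]$, and take $x$ from Lemma \ref{lem-probe} with $\omega=-1$. By Proposition \ref{prop-linearize}, $\E_t[(\X-\T)(x)]\to tq^{k/2}-a(tq^{k/2}+\mu)$. Using \eqref{eq-probe} and letting $\epsilon\to0$, we get
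\begin{align}
\label{eq-first}
R\ge(1-a)tq^{k/2}+a\sqrt{k(1-q)}.
\end{align}
Next, $|\E_t\la\T,\X\ra|\le t(R+t)$ and $\E_t\la\X,\G\ra=0$. Therefore
\begin{align}
\nu\,a(\T)=\E_t\la\T-\X,\G\ra+O(1)\le\E_t\big[\|\T-\X\|_\op\|\G\|_*\big]+O(1).
\end{align}
Lemma \ref{lem-nuclear} now gives
\begin{align}
\label{eq-second}
R\ge a\sigma_0.
\end{align}

If $a\le0$, then \eqref{eq-first} with $q=1$ gives $R\ge t>\L(t)$. If $a\ge1$, then \eqref{eq-second} gives $R\ge\sigma_0>\L(t)$. Otherwise put $\lambda=(1-a)t/a$. Use \eqref{eq-second} if $\lambda\le t_c$, and \eqref{eq-first} with $q=q(\lambda)$ if $\lambda>t_c$. In both cases $R\ge a\sigma(\lambda)\ge\L(t)$.

This proves Theorem \ref{thm-linear} for $t<t_c$, and the case $t=t_c$ follows from the continuity of $\L$. It also proves the first bound in Theorem \ref{thm-efficient}. Letting $t\to\infty$ gives the second. \qed

\subsection{Proof of Theorem \ref{thm-minimax}}
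\label{proof-minimax}

The lower bound $\L(t_c)$ follows from Theorem \ref{thm-linear}. To evaluate it, note that $p(t_c)\le q_c$ if and only if $t_c^2q_c^k\ge y$, that is, $q_c\ge y$. By \eqref{eq-numbers}, this holds exactly when $k\ge4$. The stated values then follow from \eqref{eq-explicit}.

For $k=3$ we have $t_c^2>\tau(0.64)^2>1.44$ and $1.44\cdot0.78^3>3\cdot0.22$, so $p(t_c)<0.78$. Together with \eqref{eq-sigma} and the inequality $q_c+y\ge2\sqrt{q_cy}$, this gives
\begin{align}
\label{eq-Mlower}
\L(t_c)>\sqrt{0.66}>0.81\quad(k=3),\qquad\qquad\L(t_c)\ge\sqrt{q_c}>0.89\quad(k\ge4).
\end{align}

For the upper bound, it suffices by symmetry and compactness to consider $\X=t_nu\ok$ with $t_n\to t\in[0,\infty]$. The tensor $\hat\omega\hat\sigma\hat u\ok$ is a best rank one approximation of $\Y$ in Frobenius norm. Hence $\Delta=\hat\omega\hat\sigma\hat u\ok-\X$ satisfies $\|\Delta\|_\Fr^2\le2\la\G,\Delta\ra$. Applying \eqref{eq-fibers} to the restriction of $\G$ to the span of $u$ and $\hat u$, we obtain
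\begin{align}
\label{eq-Delta}
\|\Delta\|_\Fr\le2^{(k+1)/2}\|\G\|_\op.
\end{align}
On the rank one branch, $\hat\sigma-\sigma^{-1}(\hat\sigma)$ is bounded. On the linear branch, $t_n\le\sigma_0+\eta+\|\G\|_\op$. So the loss is always $O(1+\|\G\|_\op)$, and it is enough to bound it in probability.

If $u$ and $\hat u$ make an angle $\theta$, then
\begin{align}
\label{eq-angle}
\|u\ok-\hat u\ok\|_\op=\max_\varphi\big|\cos^k(\varphi-\theta/2)-\cos^k(\varphi+\theta/2)\big|\le\sqrt k\,\kappa\,\theta.
\end{align}
Here $\kappa=(1-1/k)^{(k-1)/2}\le2/3$, and $\sqrt k\,\kappa$ is the Lipschitz constant of $\cos^k$.

\subsubsection{Bounded signals}

Suppose $t<\infty$, so that $\hat\sigma\to\sigma(t)$. The probability of the linear branch tends to zero unless $\sigma(t)\le\sigma_0+\eta$, which forces $t\le t_c+2\eta$. Since $\sigma$ is nondecreasing and $1$-Lipschitz, the limiting loss of $a^*(t_c)\Y$ is then at most $\L(t_c)+2\eta$.

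The probability of the rank one branch tends to zero unless $t>t_c$. In that case $\sigma^{-1}(\hat\sigma)\to t$. The number $\hat\omega\la u,\hat u\ra^k$ is a subgradient at $t_n$ of the convex function $\lambda\mapsto\|\G+\lambda u\ok\|_\op$. It therefore converges to $\sigma'(t)=q^{k/2}$, where $q=q(t)$. Changing the sign of $\hat u$ if necessary, we may assume that $\hat\omega=1$ and that the angle between $u$ and $\hat u$ converges to $\theta=\arccos\sqrt q$. The limiting loss $\Lambda$ is $t$ times the maximum in \eqref{eq-angle}. We show that $\Lambda<\L(t_c)$, using the identity $\sqrt k\,t\sin\theta=q^{-(k-2)/2}$.

Let $k\ge4$. Since $q>0.8$, we have $\theta/\sin\theta<1.04$. By \eqref{eq-angle}, Bernoulli's inequality and $y<0.8$,
\begin{align}
\Lambda\le1.04\,\kappa\,q_c^{-(k-2)/2}
=1.04\sqrt{q_c}\left(1+\frac{1-y}{k-1}\right)^{-(k-1)/2}
\le\frac{1.04}{1.1}\sqrt{q_c}<\L(t_c).
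\end{align}

Let $k=3$. The difference of cubes in \eqref{eq-angle} is
\begin{align}
2\sin(\theta/2)\sin\varphi\,\big(3\cos^2(\theta/2)-(1+2\cos\theta)\sin^2\varphi\big).
\end{align}
Its largest absolute value is $\sin\theta\,(1+\cos\theta)/\sqrt{1+2\cos\theta}$. Since $\sqrt q>0.8$,
\begin{align}
\Lambda=\frac{1+1/\sqrt q}{\sqrt{3(1+2\sqrt q)}}<\frac{2.25}{\sqrt{7.8}}<0.81<\L(t_c).
\end{align}

\subsubsection{Diverging signals}

Suppose $t_n\to\infty$. The rank one branch is used with probability tending to one. By \eqref{eq-Delta} and $|\hat\sigma-t_n|\le\|\G\|_\op$, we may assume that $\hat\omega=1$ and that the angle $\theta$ between $u$ and $\hat u$ is $O(1/t_n)$ in probability.

We have $G_u:=\G(u)\to0$ and $\|\nabla\G(u)\|\to\sqrt k$, and the same limits therefore hold at $\hat u$. From $t_n+G_u\le\hat\sigma\le t_n+\G(\hat u)$ we get $\sigma^{-1}(\hat\sigma)-t_n\to0$. The component of $\nabla\Y(\hat u)$ orthogonal to $\hat u$ vanishes, so
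\begin{align}
k\,t_n\cos^{k-1}\theta\,\sin\theta\le\|\nabla\G(\hat u)\|.
\end{align}
Thus $t_n\theta\le1/\sqrt k+o(1)$ in probability. By \eqref{eq-angle} the loss is at most $\kappa+o(1)$, and $\kappa<\L(t_c)$ by \eqref{eq-Mlower}. \qed

\subsection{Proof of Proposition \ref{prop-compare}}

Replace the linear branch of \eqref{eq-estimator} by $0$. By Section \ref{proof-minimax}, the worst-case risk of this rank one estimator is at most $t_c+2\eta+o(1)$.

Conversely, fix $t<t_c$ and an estimator of rank at most $r$. Replace it by $0$ whenever its operator norm exceeds $2t$, which does not increase its loss at $\pm tu\ok$. By \eqref{eq-fibers}, its Frobenius norm is now $o(\sqrt\nu)$. In Section \ref{proof-lower} we then have $a=0$, and \eqref{eq-first} with $q=1$ gives $R\ge t$. Let $t\uparrow t_c$.

We showed $\L(t_c)<t_c$ in Section \ref{proof-upper}. As $k\to\infty$ we have $q_c\to1$ and $y\to0$, so $\sigma_0/t_c=(q_c+y)(1-y/k)^{(k-2)/2}\to1$. \qed

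\subsection{Proof of Proposition \ref{prop-linearize}}
\label{proof-linearize}

In this section $\|\cdot\|_m$ is the norm of $L^m(\P_0)$, and $\Pi_d$ is the projection onto Hermite polynomials of degree $d$ in $\Y$. For $0<\rho<1$, the noise operator is
\begin{align}
U_\rho g(\Y)=\E\,g\big(\rho\Y+\sqrt{1-\rho^2}\,\G'\big),\qquad U_\rho=\sum_d\rho^d\,\Pi_d,
\end{align}
where the expectation is over an independent copy $\G'$ of $\G$. Adding noise in this way turns $\P_s$ into $\P_{\rho s}$.

Given $u$, the likelihood ratio of $\P_t$ to $\P_0$ is $\sum_{j\ge0}t^jH_j$, where
\begin{align}
H_j=\frac{n^{j/2}}{j!}\mathrm{He}_j\big(\sqrt n\,\Y(u)\big)=\frac{n^j}{j!}:\!\Y(u)^j\!:
\end{align}
and the colons denote the Wick product. Independent uniform vectors $u,u'$ satisfy $\E|\la u,u'\ra|^m\le(m/n)^{m/2}$ for all integers $m\ge1$. So for every monomial $u^\alpha$, including the constant $1$, and for $1\le j\le n$,
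\begin{align}
\label{eq-lowdeg}
\big\|\E_u[u^\alpha H_j]\big\|_2\le\left(\frac{n^j}{j!}\E|\la u,u'\ra|^{kj}\right)^{1/2}\le\big(B(j/n)^{1/4}\big)^j,\qquad B=(e\,k^{k/2})^{1/2}.
\end{align}
This is the usual low-degree estimate for tensor PCA; see \cite{kunisky}.

Proposition \ref{prop-linearize} follows from the next two lemmas.

\begin{lem}
\label{lem-transfer}
Fix $t>0$. Let $f(u,\Y)=\sum_\alpha u^\alpha f_\alpha(\Y)$ be a polynomial of bounded degree in $u$, whose coefficients are measurable and satisfy $|f_\alpha(\Y)|\le(n+\|\Y\|_\Fr)^{O(1)}$. Suppose either that $t<t_c$, or that the family $(f_\alpha)$ is efficient and (H) holds. Then for every sufficiently large fixed $J$,
\begin{align}
\E_tf=\sum_{j=0}^Jt^j\,\E_0[fH_j]+o(1).
\end{align}
\end{lem}

Write $\tr^i\A$ for the tensor of order $k-2i$ obtained by contracting $i$ pairs of indices of $\A$, and $\Sym$ for symmetrization.

\begin{lem}
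\label{lem-diagram}
Fix a tree polynomial $x$ and $j\ge0$, and let $\F_j=\E_u[x\ok H_j]$. This is a polynomial of bounded degree in $\Y$, and
\begin{align}
\label{eq-chaos}
\E_0\|\Pi_d\F_j\|_\Fr^2=O\big(n^{d-k(d+1)/2}\big).
\end{align}
Moreover, $\Pi_1\F_j$ is a linear combination of the tensors $\Sym(I^{\otimes i}\otimes\tr^i\Y)$, $0\le i\le k/2$, with coefficients $O(n^{1-k})$.
\end{lem}

We deduce the proposition now, and prove the lemmas in Sections \ref{proof-transfer} and \ref{proof-diagram}. All the arguments apply along subsequences. The bound $a(\T)=O(1)$ follows from Cauchy--Schwarz.

Apply Lemma \ref{lem-transfer} to $f=\T(x)$, with $J$ at least the degree of $\Y(x)$ as a polynomial in $\Y$. With $\F=\sum_{j\le J}t^j\F_j$, this gives
\begin{align}
\E_t[\T(x)]=\sum_d\E_0\la\T,\Pi_d\F\ra+o(1).
\end{align}
The term $d=0$ vanishes because $\T$ is odd. By \eqref{eq-chaos}, each term with $d\ge2$ is
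\begin{align}
O\big(n^{(k-1)/2}\,n^{1-3k/4}\big)=O\big(n^{(2-k)/4}\big)=o(1).
\end{align}
Write $\Pi_1\F=n^{1-k}\sum_i\beta_i\Sym(I^{\otimes i}\otimes\tr^i\Y)$, with $\beta_i=O(1)$. We have shown that
\begin{align}
\label{eq-gi}
\E_t[\T(x)]=\sum_i\beta_i\,\E_0g_i+o(1),\qquad g_i=n^{1-k}\la\tr^i\T,\tr^i\Y\ra.
\end{align}

Each entry of $\tr^i\G$ has variance at most $n^{i-1}$, so
\begin{align}
\label{eq-trace}
\E\|\tr^i\G\|_\Fr^2\le n^{k-i-1}.
\end{align}
Since $\|\tr^i\T\|_\Fr\le n^{i/2}\|\T\|_\Fr$, it follows that $\|g_i\|_2=O(1)$. By \eqref{eq-lowdeg}, $\E_0[g_iH_j]\to0$ for each fixed $j\ge1$. Lemma \ref{lem-transfer}, applied to $g_i$, therefore gives $\E_0g_i=\E_tg_i+o(1)$.

We claim that $\E_tg_i\to0$ for $i\ge1$. The multilinear norm of $\tr^i\T$ is at most $n^i\|\T\|_\op$. Hence $\|\tr^i\T\|_\Fr$ is at most $n^{(k-1)/2}\|\T\|_\op$ when $2i<k$, and at most $n^{k/2}\|\T\|_\op$ when $2i=k$. The latter case requires $k\ge4$. By \eqref{eq-trace} and Gaussian tails, $\|\tr^i\Y\|_\Fr\le n^{1/4}n^{(k-i-1)/2}$ outside a negligible event. In both cases we get $|g_i|\le n^{-1/4}\|\T\|_\op$ outside this event, and the claim follows from regularity. Thus \eqref{eq-gi} becomes
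\begin{align}
\E_t[\T(x)]=\beta_0n^{1-k}\nu\,a(\T)+o(1).
\end{align}

Finally, by the choice of $J$ and by \eqref{eq-trace},
\begin{align}
\E_t[\Y(x)]=\E_0\la\Y,\F\ra=\E_0\la\Y,\Pi_1\F\ra=\beta_0n^{1-k}\nu+O(1/n).
\end{align}
The last two displays prove the proposition. \qed

\subsubsection{Proof of Lemma \ref{lem-transfer}}
\label{proof-transfer}

Let $\phi_j=\E_0[fH_j]$, so that $\E_tf=\sum_{j\ge0}t^j\phi_j$. The argument has parameters $\rho\in(0,1)$ and $K\ge1$, and an integer parameter $D$, which are chosen at the end. With $s=t/\rho$, they will satisfy
\begin{align}
\label{eq-condition}
sB\sqrt K\,(2D/n)^{1/4}\le\frac12,\qquad 2D\le n.
\end{align}
Below, $n$ is large, and $C$ denotes constants that do not depend on $\rho$, $K$ or $D$.

There are at most $n^C$ indices $\alpha$. By \eqref{eq-lowdeg}, $|\phi_j|\le n^C(B(j/n)^{1/4})^j$ for $1\le j\le n$. So $t^j|\phi_j|$ is at most $n^C(tBn^{-1/8})^j$ for $j\le\sqrt n$, and at most $n^C2^{-j}$ for $\sqrt n<j\le D$. Fix $J\ge8C$. Then $\sum_{J<j\le D}t^j|\phi_j|\to0$ for any choice of $D\ge J$ satisfying \eqref{eq-condition}. If the lemma fails for this $J$, there is consequently an $\epsilon>0$ such that, along a subsequence,
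\begin{align}
\label{eq-contra}
\Big|\sum_{j>D}t^j\phi_j\Big|\ge\epsilon.
\end{align}
We derive a contradiction by constructing a test.

\medskip
\emph{Step 1: a test with small power and much smaller size.} Put
\begin{align}
Q_\alpha=\sum_{d\le D}\rho^d\,\Pi_df_\alpha,\qquad S_\alpha=U_\rho f_\alpha-Q_\alpha,\qquad S=\sum_\alpha|S_\alpha|.
\end{align}
Then $\E_s\sum_\alpha u^\alpha S_\alpha=\sum_{j>D}(s\rho)^j\phi_j$. Since $|u^\alpha|\le1$, \eqref{eq-contra} gives $\E_sS\ge\epsilon$. Under the null, $\E_0S^2\le n^C\rho^{2D}$.

We also need the second moment under $\P_s$. Jensen's inequality gives $\E_s(U_\rho f_\alpha)^2\le\E_tf_\alpha^2\le n^C$. For $Q_\alpha$ we use hypercontractivity: a polynomial $g$ of degree at most $d$ satisfies $\|g\|_m\le(m-1)^{d/2}\|g\|_2$ for $m\ge2$. With H\"older's inequality, \eqref{eq-lowdeg} and \eqref{eq-condition}, this gives
\begin{align}
\E_sQ_\alpha^2=\sum_{j\le2D}s^j\,\E_0\big[Q_\alpha^2\,\E_uH_j\big]
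&\le\|Q_\alpha\|_{2+2/K}^2\sum_{j\le2D}s^j\|\E_uH_j\|_{K+1}\nonumber\\
&\le(1+2/K)^D\|f_\alpha\|_2^2\sum_{j\ge0}2^{-j}.
\end{align}
Hence $\E_sS^2\le n^Ce^{2D/K}$. The Paley--Zygmund and Markov inequalities yield
\begin{align}
\label{eq-weak}
\P_s(S\ge\epsilon/2)\ge\pi_1:=n^{-C}e^{-2D/K},\qquad \P_0(S\ge\epsilon/4)\le\pi_0:=n^C\rho^{2D}.
\end{align}

\medskip
\emph{Step 2: amplification.} Take any randomized test that reports a spike with probability at least $\pi_1$ under $\P_s$ and at most $\pi_0$ under $\P_0$. Precede it by a uniformly random orthogonal change of basis in $\R^n$, and let $\psi(\Y)$ be the resulting probability of reporting a spike. Then $\E_0\psi\le\pi_0$. Also, for every unit vector $u$, the function $g=\psi(su\ok+\cdot)$ has $\E g(\G)\ge\pi_1$.

Fix $\zeta\in(0,1)$. Borell's reverse hypercontractive inequality \cite{borell} states that $\|U_\zeta g\|_{m'}\ge\|g\|_m$ whenever $g\ge0$, $m'\le m<1$ and $\zeta^2\le(1-m)/(1-m')$. Since $0\le g\le1$, it gives
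\begin{align}
\|U_\zeta g\|_{1-1/\zeta}\ge\|g\|_{1-\zeta}\ge\pi_1^{1/(1-\zeta)}.
\end{align}
If $\Y=(s/\zeta)u\ok+\G$, then $U_\zeta\psi(\Y)=U_\zeta g(\G)$. Let $\Omega$ be the event $\{U_\zeta\psi(\Y)\ge\pi_1^{1/(1-\zeta)}/n\}$. Apply Markov's inequality to $(U_\zeta g)^{1-1/\zeta}$ and to $U_\zeta\psi$. We obtain
\begin{align}
\label{eq-strong}
\P_{s/\zeta}(\Omega)\ge1-n^{1-1/\zeta},\qquad \P_0(\Omega)\le n\,\pi_0\,\pi_1^{-1/(1-\zeta)}.
\end{align}

\medskip
\emph{Step 3: the case $t<t_c$.} Choose a constant $\rho=\zeta<1$ with $t/\rho^2<t_c$. Next choose $K$ with $2/(K(1-\rho))\le\log(1/\rho)$. Finally take $D=\lfloor cn\rfloor$, with $c>0$ small enough for \eqref{eq-condition}. Apply Step 2 to the test $\{S\ge\epsilon/2\}$. By \eqref{eq-strong}, $\P_{t/\rho^2}(\Omega)\to1$ and $\P_0(\Omega)\le n^{O(1)}\rho^D$. The Kullback--Leibler divergence between the two laws of $\Y$ is at least
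\begin{align}
\P_{t/\rho^2}(\Omega)\log\frac1{\P_0(\Omega)}-\log2\ge\big(c\log(1/\rho)-o(1)\big)n.
\end{align}
This contradicts Proposition \ref{prop-known}(b).

\medskip
\emph{Step 4: the efficient case.} Because adding noise lowers the signal strength, we may assume that $\delta<1/4$ in (H). Take $K=1$, $\zeta=1/2$ and $\rho=2tn^{-\delta}$, so that $s/\zeta=n^\delta$. Let $D$ be a large constant. Then \eqref{eq-condition} holds for large $n$.

If $(h_\gamma)$ is the orthonormal Hermite basis of $L^2(\P_0)$, then
\begin{align}
S_\alpha(\Y)=\E\Big[f_\alpha\big(\rho\Y+\sqrt{1-\rho^2}\,\G'\big)-f_\alpha(\G')\sum_{|\gamma|\le D}\rho^{|\gamma|}h_\gamma(\G')h_\gamma(\Y)\Big].
\end{align}
When $\|\Y\|_\Fr\le n^k$, this formula gives an unbiased estimate of $S_\alpha(\Y)$ in polynomial time, with polynomially bounded variance. Taking medians of means, we can compute $S$ in polynomial time with error less than $\epsilon/8$, except with probability $2^{-n}$. Report a spike if $\|\Y\|_\Fr\le n^k$ and the estimate of $S$ is at least $3\epsilon/8$. The event $\{\|\Y\|_\Fr>n^k\}$ is negligible. So by \eqref{eq-weak}, after increasing $C$, this test meets the requirements of Step 2.

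Run the test $\lceil n^2\pi_1^{-2}\rceil$ times on $\Y/2+\sqrt3\,\G'/2$, each time with a fresh $\G'$ and a fresh change of basis. Report a spike if any run does. Given $\Y$, each run reports a spike with probability $U_{1/2}\psi(\Y)$, which is at least $\pi_1^2/n$ on $\Omega$. By \eqref{eq-strong}, the power under $\P_{n^\delta}$ tends to one. The size is at most $2n^2\pi_1^{-2}\pi_0=O(n^{2+3C-2\delta D})$, which tends to zero when $D$ is large enough. The running time is polynomial, so this contradicts (H). \qed

\subsubsection{Proof of Lemma \ref{lem-diagram}}
\label{proof-diagram}

By multilinearity, we may replace $x\ok$ by a tensor product of $k$ tree monomials and symmetrize at the end. Draw this product as a rooted tree. The root has degree $k$ and carries the free indices. There are $v$ vertices of degree $k$ carrying copies of $\Y$, and each leaf carries a copy of $u$. Call an edge \emph{inner} if it does not end at a leaf. The inner edges are exactly the edges joining the $\Y$-vertices to their parents, so there are $v$ of them. The factor $H_j$ contributes the weight $n^j/j!$ and $j$ \emph{stars}, each of which is a $\Y$-vertex with $k$ leaves.

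Wick's theorem expands the product as a sum over partial pairings of the $\Y$-vertices in which no two stars are paired. If there are $m$ pairs, the remaining $d=v+j-2m$ vertices form a Wick product, which lies in the range of $\Pi_d$. The covariance is
\begin{align}
\E_0[\Y_{i_1\dots i_k}\Y_{l_1\dots l_k}]=\frac1{n\,k!}\sum_{\pi}\prod_{w=1}^k\delta_{i_w,\,l_{\pi(w)}},
\end{align}
where $\pi$ ranges over permutations. So each pair contributes a factor $O(1/n)$, its two vertices are deleted, and their edges are spliced together by a bijection. The total number of terms is bounded independently of $n$.

In each term, the splicing joins the edges into strands of four types:
\begin{itemize}
\item $b_0$ closed loops, each giving a factor $n$;
\item $b_1$ strands with exactly one end at a leaf, each giving a factor $u$;
\item $b_2$ strands with both ends at the root or at unpaired vertices, each giving a factor $I$;
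\item strands with both ends at leaves, each giving $\|u\|^2=1$.
\end{itemize}
Counting the ends at the root and at the unpaired vertices gives $b_1+2b_2=k(d+1)$. We claim that
\begin{align}
\label{eq-count}
b_0+b_2\le v-m.
\end{align}

To prove this, form an auxiliary graph with one node for each inner edge and one further node $\ast$ that represents all the other edges. From each pair choose a vertex $\alpha$ that belongs to the tree, taking one of smaller depth if both do, and let $\beta$ be its partner. Draw an arrow from the parent edge of $\alpha$ to the edge at $\beta$ with which it is spliced. Each node has at most one outgoing arrow, and $\ast$ has none. Hence any cycle in the underlying multigraph, including a loop, is a directed cycle avoiding $\ast$.

On such a cycle, the arrow for the pair $(\alpha,\beta)$ points to the parent edge of a chosen vertex $\alpha'$. This edge meets $\beta$, and $\alpha'\ne\beta$ because $\beta$ was not chosen. So $\alpha'$ is a child of $\beta$, and is strictly deeper than $\alpha$. Depth cannot increase all the way around a cycle, so the auxiliary graph is a forest. It has $v+1$ nodes and $m$ arrows, and thus $v-m$ components that avoid $\ast$. Each strand counted by $b_0+b_2$ consists of inner edges only, and is a union of such components. This proves \eqref{eq-count}.

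Put $w=j-m+b_0$. By \eqref{eq-count}, $w+b_2\le d$. After averaging over $u$, the coefficient tensor of the term is, up to a permutation of indices,
\begin{align}
O(n^w)\cdot I^{\otimes b_2}\otimes\E_u[u^{\otimes b_1}].
\end{align}
We have $\|\E_u[u^{\otimes b_1}]\|_\Fr^2=\E\la u,u'\ra^{b_1}=O(n^{-b_1/2})$. The squared $L^2$ norm of a Wick polynomial of degree $d$ is at most $d!\,n^{-d}$ times the squared Frobenius norm of its coefficients. So the squared norm of the term is $O(n^\gamma)$, where
\begin{align}
\gamma=-d+2w+b_2-\frac{b_1}2=-d+2(w+b_2)-\frac{k(d+1)}2\le d-\frac{k(d+1)}2.
\end{align}
This is \eqref{eq-chaos}.

Now let $d=1$, so that $b_1=2k-2b_2$. The tensor $\E_u[u^{\otimes b_1}]$ is $O(n^{-b_1/2})$ times the sum, over all perfect matchings of its indices, of the corresponding products of Kronecker deltas. So the term is a sum over perfect matchings of the $k$ free indices and the $k$ indices of $\Y$, with coefficients $O(n^{w+b_2-k})=O(n^{1-k})$. A matching with $i$ pairs among the free indices also has $i$ pairs among the indices of $\Y$. After symmetrization, it gives $\Sym(I^{\otimes i}\otimes\tr^i\Y)$. \qed

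\subsection{Proof of Proposition \ref{prop-known}(b)}
\label{proof-known}

Let $z\sim N(0,I/n)$. Theorem 1 of \cite{lesieur}, with a standard Gaussian prior and noise variance $1/(kt^2)$, states the following. The mutual information between $z$ and the entries of $tz\ok+\G$ with distinct indices is $n(t^2/2-\sup_{m\ge0}\Phi(m))+o(n)$, where
\begin{align}
2\Phi(m)=\gamma-\log(1+\gamma)-(k-1)t^2m^k,\qquad\gamma=kt^2m^{k-1}.
\end{align}
We have $\Phi(0)=0$ and $\Phi(m)\to-\infty$ as $m\to\infty$. At a positive critical point, $m=\gamma/(1+\gamma)$, and so $2\Phi(m)=t^2m^k+\log(1-m)+m$. This is negative for $t<t_c$. Hence the mutual information is $nt^2/2+o(n)$, and observing the remaining entries can only increase it.

Let $\mathcal I(s)$ be the mutual information between $u$ and $\Y$ under $\P_s$. Write $z=\|z\|u$, where the two factors are independent. Given $u$, the observation is a scalar Gaussian channel for $\|z\|^k$, which carries information $O(\log n)$. The chain rule then gives $\E\,\mathcal I(t\|z\|^k)\ge nt^2/2-o(n)$. By the I-MMSE identity \cite{guo}, $\mathcal I(s)$ is $(n/2)$-Lipschitz as a function of $s^2$. Therefore $\mathcal I(t)\ge nt^2/2-o(n)$. The divergence in question equals $nt^2/2-\mathcal I(t)$, so it is $o(n)$. \qed

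\section{Conclusion}
\label{sec-conclusion}

For symmetric rank one tensors of order $k\ge3$ in Gaussian noise, the limiting minimax operator norm risk is $\L(t_c)$, which is half the norm of the noise when $k\ge4$ (Theorem \ref{thm-minimax}). Low-rank estimators cannot attain it (Proposition \ref{prop-compare}). Linear shrinkage is minimax over low-rank signals with a given norm bound up to the detection threshold (Theorem \ref{thm-linear}). Under (H), it is minimax among polynomial-time estimators for every fixed norm bound (Theorem \ref{thm-efficient}).

We have not determined the best risk at a known signal strength $t>t_c$ when computation is unrestricted, or the minimax risk over unbounded signals of rank two or more. It would also be of interest to treat non-symmetric tensors with unequal side lengths, since in the matrix case the optimal rule depends on the aspect ratio \cite{leeb}.

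\end{document}
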